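# Matrix Completion from the Fewest Entries with Low-Rank Inducing Norms

Claude

*Autonomous unpublished manuscript*

A matrix of low rank can often be completed by minimizing the nuclear norm or another low-rank inducing norm. Most guarantees for this concern randomly drawn entries. This work asks how many entries are needed if they may be chosen with the matrix in hand, and how that number depends on the norm.

We show that every $n\times m$ matrix of rank $r$ is the unique nuclear norm completion of at most $97r(n+m)$ of its entries, with no incoherence assumption and no logarithmic factor. For a general low-rank inducing norm, $r$ is replaced by an explicit effective rank. In the worst case, the resulting bound is optimal up to an absolute constant for every norm and every list of singular values. For random singular vectors and $1\ll r\ll\min\{n,m\}$, the nuclear norm needs only $(1+o(1))\,r(n+m)$ entries, which is the number of degrees of freedom. The upper bounds rest on a sparsification result that preserves linear constraints at a leading-order cost of one entry each.

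## 1 Introduction

### Background

For a unitarily invariant norm $\|\cdot\|_g$, the low-rank inducing norm $\|\cdot\|_{g,r*}$ is the convex envelope of its restriction to matrices of rank at most $r$ [2]. Suppose that the entries of a rank-$r$ matrix $N\in\mathbb R^{n\times m}$, $n\le m$, are known on an index set $\mathcal I$. One may try to find the others by solving

$$
\underset{M}{\text{minimize}}\ \ \|M\|_{g,r*}\qquad\text{subject to}\ \ M_{ij}=N_{ij},\ (i,j)\in\mathcal I. \tag{1}
$$

The choice $g=\ell_1$ gives nuclear norm minimization [3]. Grussler and Giselsson [1] compute the proximal mappings of the whole family, which makes (1) accessible to splitting methods. Their case study has an unusual feature: $\mathcal I$ is read off from $N$, as the set of its positive entries.

### Problem

Once $\mathcal I$ may depend on $N$, it is natural to look for the best choice. We say that $\mathcal I$ *recovers* $N$ if $N$ is the only solution to (1), and we define the *completion number*

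$$
\tau_g(N):=\min\{|\mathcal I| : \mathcal I\text{ recovers }N\}.
$$

The benchmark is $r(n+m-r)$, the dimension of the set of rank-$r$ matrices. Under a non-convex rank constraint it is attained by $r$ suitable rows and columns. This choice does not survive convexification. For example, the first row and column of the $n\times n$ all-ones matrix, padded with zeros, have nuclear norm at most $2\sqrt n$ instead of $n$. Our objective is to find out how many more entries convexity requires.

### Contribution

We associate with $g$ and the singular values of $N$ an *effective rank* $\rho_g(N)\in[r,\infty]$. It equals $r$ for the nuclear norm and $\sum_i\sigma_i^2/\sigma_r^2$ for the low-rank inducing Frobenius norm. Our first result is that, for every $g$, the largest completion number among matrices with given singular values is

$$
\Theta\big(\min\{nm,\ (n+m)\rho_g(N)\}\big),
$$

with absolute constants. Our second result finds the sharp constant for random singular vectors. If $1\ll r\ll n$, then $\tau_g(N)=(1+o(1))\,r(n+m)$ for the nuclear norm, and for every $g$ with a well-conditioned subgradient. We show that this is false for some singular vectors. Finally, we prove that the $500\times500$ matrix in [1] is recovered by 999 of its positive entries, whereas the nuclear norm needs at least 12,500 entries, however they are chosen.

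To our knowledge, the earlier bounds that apply to every matrix come from random sampling and contain logarithms. The closest one is due to Chen, Bhojanapalli, Sanghavi and Ward [5], whose leverage score sampling gives $\tau_{\ell_1}(N)=O(rm\log^2m)$ (see [8] for later work on such sampling). For $\mu$-incoherent matrices, $O(\mu rm\log m)$ uniform samples suffice [6, 7], and uniform sampling cannot avoid the logarithm in general [4]. Expander graphs give $O(r^2m)$ entries under a strong incoherence assumption [9]. These methods need little or no knowledge of $N$, while ours are existence results for a known $N$. For square matrices with $r\ll n$, even dense Gaussian measurements must number about three times the degrees of freedom [10, 11].

Our main tool is related to spectral sparsification. Its barrier function is that of Batson, Spielman and Srivastava [12], in the regularized form of [13]. Counting good directions inside a subspace is an idea from discrepancy theory [14, 15, 16]. In particular, Lau, Wang and Zhou [16] sparsify under linear constraints whose number is a small fraction of the support size. For the sharp constant, we need the constraints to use up almost the whole support. We achieve this by minimizing the barrier plus a concave penalty. Second-order conditions for such penalties have been used to prove sparsity in least squares problems [17].

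### Outline

Sections 2 and 3 fix the notation, define the effective rank and reduce the problem to finding sparse certificates. Section 4 states the sparsification result and the main theorems. Section 5 returns to the example of [1], and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

Throughout, $1\le r\le n\le m$, $m\ge2$ and $\nu:=n+m$. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$. We write $|X|$ for the entrywise absolute value, $|X|_1:=\sum_{i,j}|X_{ij}|$, and $\operatorname{card}(X)$ for the number of nonzero entries. For vectors, $\|\cdot\|$ is the Euclidean norm.

A *symmetric gauge function* $g$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. It defines the unitarily invariant norm $\|X\|_g:=g(\sigma_1(X),\dots,\sigma_n(X))$. Thus $\|\cdot\|_{\ell_1}$, $\|\cdot\|_{\ell_2}$ and $\|\cdot\|_{\ell_\infty}$ are the nuclear, Frobenius and spectral norms. Let $g_r(x):=g(x,0,\dots,0)$ for $x\in\mathbb R^r$, and let $g_r^D$ be the dual norm of $g_r$. For $x\ne0$,

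$$
\partial g_r(x)=\{y:\ \langle y,x\rangle=g_r(x),\ g_r^D(y)=1\}.
$$

Von Neumann's trace inequality (see [18]) states that

$$
\langle X,Y\rangle:=\operatorname{trace}(X^{\mathsf T}Y)\le\sum_i\sigma_i(X)\sigma_i(Y). \tag{2}
$$

Equality holds only if $X$ and $Y$ have singular value decompositions (SVDs) with the same ordered singular vectors.

For $\sigma=(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$, let $\mathcal O_\sigma$ be the set of all matrices

$$
N=U\operatorname{diag}(\sigma)V^{\mathsf T}, \tag{3}
$$

where $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$ have orthonormal columns. The *uniform distribution* on $\mathcal O_\sigma$ is obtained by drawing $U$ and $V$ independently and uniformly. Given (3), the subspace

$$
\mathcal W:=\{W\in\mathbb R^{n\times m}: U^{\mathsf T}W=0,\ WV=0\}
$$

has codimension $r(\nu-r)$.

## 3 Low-Rank Inducing Norms

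We use the following properties from [2, Lemmas 3 and 4].

**Lemma 1.** *The unit ball of $\|\cdot\|_{g,r*}$ is the convex hull of $\{X:\operatorname{rank}(X)\le r,\ \|X\|_g\le1\}$. If $\operatorname{rank}(X)\le r$, then $\|X\|_{g,r*}=\|X\|_g$. The dual norm is $\|Y\|_{g^D,r}=g_r^D(\sigma_1(Y),\dots,\sigma_r(Y))$.*

The subgradients of $g_r$ at a positive vector are nonnegative. The effective rank measures how evenly spread they can be.

**Definition 1.** The *effective rank* of $N\in\mathcal O_\sigma$ is

$$
\rho_g(N):=\min_{y\in\partial g_r(\sigma)}\ \frac{\sum_{i=1}^r y_i^2}{\min_i y_i^2}\in[r,\infty].
$$

The minimum is attained, by compactness and lower semicontinuity. The next lemma adapts the dual certificate argument of [3] to these norms.

**Lemma 2.** *Let $N$ be given by (3).*

*i. Let $y$ be a positive multiple of an element of $\partial g_r(\sigma)$ with $\min_i y_i=1$. If $Y=U\operatorname{diag}(y)V^{\mathsf T}+W$ with $W\in\mathcal W$ and $\|W\|_{\ell_\infty}<1$, then $\tau_g(N)\le\operatorname{card}(Y)+r^2$.*

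*ii. If $\mathcal I$ recovers $N$, then some matrix $Y=UAV^{\mathsf T}+W$ is supported on $\mathcal I$, where $A\ne0$, $W\in\mathcal W$ and $\|W\|_{\ell_\infty}^2\le\|A\|_{\ell_2}^2/\rho_g(N)$. For $g=\ell_1$, one can take $A=I$.*

The proof is in Appendix A.1.

## 4 Completion Numbers

### 4.1 Sparsification framework

By Lemma 2, we need a sparse matrix close to $U\operatorname{diag}(y)V^{\mathsf T}$ in the spectral norm. Entrywise sampling gives such approximations with a logarithmic loss (see, e.g., [19]). In our case, however, the error must also lie exactly in $\mathcal W$.

**Proposition 1.** *Let $\mathcal A\subset\mathbb R^{n\times m}$ be an affine subspace of codimension $D$. Let $B\in\mathcal A$, $\Lambda>\big\||B|\big\|_{\ell_\infty}$ and $d>0$. Then there exists $Y\in\mathcal A$ such that*

$$
\operatorname{card}(Y)\le D+\nu+d\qquad\text{and}\qquad
\|Y-B\|_{\ell_\infty}^2\le54\,\Lambda^2\nu\,\frac{\sqrt{D+\nu+3d}}{d^{3/2}}.
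$$

This is proved in Appendix A.2. The surplus $d$ is allowed to be much smaller than $D$, which will be essential in Section 4.3.

### 4.2 Arbitrary singular vectors

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $n,m,r$, all $\sigma$ and every symmetric gauge function $g$.*

*I. Every $N\in\mathcal O_\sigma$ satisfies $\tau_g(N)\le\min\{nm,\ 97(n+m)\rho_g(N)\}$.*

*II. Some $N\in\mathcal O_\sigma$ satisfies $\tau_g(N)\ge c\min\{nm,\ (n+m)\rho_g(N)\}$.*

*III. Every $N\in\mathcal O_\sigma$ outside a null set satisfies $\tau_g(N)\ge r(n+m)-r(3r+1)/2$. The null set does not depend on $g$.*

The proof is in Appendix A.3. We now specialize to the three most common norms.

#### 4.2.1 Nuclear norm

For $g=\ell_1$, the only subgradient is $(1,\dots,1)$. Hence every matrix of rank $r$ satisfies

$$
\tau_{\ell_1}(N)\le97\,r(n+m).
$$

By Item III, for almost every $N$ no low-rank inducing norm improves on the nuclear norm by more than an absolute factor. This remains true if the norm is tailored to $N$.

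#### 4.2.2 Low-rank inducing Frobenius norm

For $g=\ell_2$, we have $\rho_g(N)=\|N\|_{\ell_2}^2/\sigma_r^2$. By Item II, poor conditioning has a cost that no choice of entries can remove. Already at rank two, a ratio $\sigma_1/\sigma_2\ge\sqrt n$ can force a constant fraction of all entries to be revealed.

In this case, the certificate constructed for Item I also solves an inverse problem for the truncated SVD.

**Corollary 1.** *Every matrix $N$ of rank $r$ is the unique best rank-$r$ approximation, in the Frobenius norm, of a matrix with at most $97(n+m)\|N\|_{\ell_2}^2/\sigma_r(N)^2$ nonzero entries.*

#### 4.2.3 Low-rank inducing spectral norm

For $g=\ell_\infty$, the effective rank is $r$ if $\sigma_1=\sigma_r$, and infinite otherwise. The worst-case completion number is therefore $\Theta(r(n+m))$ for multiples of partial isometries and $\Theta(nm)$ for all other singular values.

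### 4.3 Random singular vectors

For typical singular vectors, the lower bound in Item III is asymptotically attained.

**Theorem 2.** *Fix $\kappa\ge1$. Consider a sequence of instances $(n,m,r,\sigma,g)$ with $L:=\min\{r,n/r\}\to\infty$. Assume that each has a subgradient $y\in\partial g_r(\sigma)$ with $\max_i y_i\le\kappa\min_i y_i$. If $N$ is uniformly distributed on $\mathcal O_\sigma$, then with probability tending to one,*

$$
1-\frac1L\ \le\ \frac{\tau_g(N)}{r(n+m)}\ \le\ 1+\frac{C_\kappa}{(\log L)^{2/3}},
$$

*where $C_\kappa$ depends only on $\kappa$.*

The assumption on $y$ holds for the nuclear norm with arbitrary $\sigma$. It holds for the low-rank inducing Frobenius norm if $\sigma_1\le\kappa\sigma_r$, and for the low-rank inducing spectral norm if $\sigma_1=\sigma_r$.

The proof, in Appendix A.4, first moves the weight of the certificate onto its unusually large entries. This makes $\Lambda$ in Proposition 1 much smaller than $\sqrt r$. Some assumption on the singular vectors is necessary, as the next result shows.

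**Proposition 2.** *Let $r=3s$, where $s$ is a power of two, and let $m=n\ge2r$ be a multiple of $r$. Then some matrix $N$ of rank $r$ satisfies*

$$
\tau_{\ell_1}(N)\ge\tfrac{19}{18}\,r(n+m)-\tfrac43r^2.
$$

The construction is given in Appendix A.5.

## 5 Case Study: Matrix Completion

Let $H\in\mathbb R^{n\times n}$ have $H_{ij}=1$ for $i+j\le n+1$ and zeros elsewhere. Let $u_1,\dots,u_n$ be its left singular vectors, ordered by decreasing singular value, and put $N=\sum_{k=1}^r u_ku_k^{\mathsf T}$. In [1, Section 5], problem (1) is solved for this matrix with $g=\ell_\infty$, $n=500$ and $r=50$, and with all positive entries revealed. Two diagonals turn out to be enough.

**Proposition 3.** *Let $1\le r<n$. The $2n-1$ entries $N_{ii}$ and $N_{i,i+1}$ are positive, and they recover $N$ for $g=\ell_\infty$. In contrast, $\tau_{\ell_1}(N)\ge rn/2$.*

The proof is in Appendix A.6. Since supersets of recovering sets also recover, the experiment in [1] is exact for every $n$ and $r$. For its dimensions, we obtain

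$$
\tau_{\ell_\infty}(N)\le999,\qquad\tau_{\ell_1}(N)\ge12{,}500.
$$

Almost every matrix with the same singular values needs at least 46,225 entries, by Item III of Theorem 1. So the exceptional set in that item contains structured matrices on which a low-rank inducing norm beats the nuclear norm by a factor of at least $r/4$.

## 6 Conclusion

We have determined, up to absolute constants, the worst-case number of well-chosen entries that a low-rank inducing norm needs. The norm and the singular values enter only through the effective rank. For the nuclear norm, convexity costs at most a constant factor over the degrees of freedom. When $1\ll r\ll n$, this factor tends to one for random singular vectors, but not for all singular vectors.

The best worst-case constant remains open, as does the question whether exactly $r(n+m-r)$ entries suffice for random singular vectors. Our construction minimizes a non-convex function, and we claim no bound on its running time.

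## A Appendix

### A.1 Dual Certificates

*Proof of Lemma 2.* Item i: Choose $r$ independent rows of $U$ and $r$ independent rows of $V$, with index sets $I$ and $J$. Let $\mathcal I$ be the union of $I\times J$ and the support of $Y$.

Suppose that $M$ is feasible for (1) and $\|M\|_{g,r*}\le g_r(\sigma)$. By Lemma 1, $M$ is a convex combination, with positive weights, of matrices $X_k$ with $\operatorname{rank}(X_k)\le r$ and $\|X_k\|_g\le g_r(\sigma)$. The $r$ largest singular values of $Y$ are the entries of $y$. Hence

$$
\langle Y,X_k\rangle\le\sum_{i=1}^r\sigma_i(Y)\sigma_i(X_k)\le g_r^D(y)\,g_r(\sigma)=\langle Y,N\rangle=\langle Y,M\rangle.
$$

Averaging shows that equality holds for every $k$. Since $\sigma_r(Y)>\sigma_{r+1}(Y)$, the leading $r$ singular vectors of $Y$ span the ranges of $U$ and $V$. The equality case of (2) therefore gives $X_k=UA_kV^{\mathsf T}$ for some $A_k$. Thus $M-N=UAV^{\mathsf T}$ for some $A$. This matrix vanishes on $I\times J$, so $A=0$.

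Item ii: By optimality of $N$, some subgradient $Y$ of $\|\cdot\|_{g,r*}$ at $N$ is supported on $\mathcal I$. Put $y:=(\sigma_1(Y),\dots,\sigma_r(Y))$. Then $g_r^D(y)=1$ and

$$
g_r(\sigma)=\langle Y,N\rangle\le\langle y,\sigma\rangle\le g_r(\sigma).
$$

So $y\in\partial g_r(\sigma)$, and $Y$ and $N$ have common ordered singular vectors. Splitting this SVD of $Y$ after $r$ terms gives $Y=UAV^{\mathsf T}+W$. Here $A$ has singular values $y$, $W\in\mathcal W$, and

$$
\|W\|_{\ell_\infty}^2\le y_r^2\le\|y\|^2/\rho_g(N).
$$

If $g=\ell_1$, then $y=(1,\dots,1)$ and the first $r$ terms sum to the polar factor $UV^{\mathsf T}$ of $N$. ∎

### A.2 Proof of Proposition 1

For $X\in\mathbb R^{n\times m}$, let

$$
\widehat X:=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}\in\mathbb R^{\nu\times\nu}.
$$

This matrix has trace zero and largest eigenvalue $\|X\|_{\ell_\infty}$. We number the rows and columns of $X$ jointly by $1,\dots,\nu$, so that a position is a pair $e=(i,j)$ with $i\le n<j$.

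**The minimization problem.** Let $\pi:=(\Lambda I-\widehat{|B|})^{-1}\mathbf 1$. The Neumann series shows that $\pi>0$. Also $\widehat{|B|}\pi=\Lambda\pi-\mathbf 1\le\Lambda\pi$ entrywise. Hence

$$
\mathcal P:=\{Y\in\mathcal A:\ \widehat{|Y|}\pi\le\Lambda\pi\}
$$

is compact and contains $B$. For $Y\in\mathcal P$ and $x\in\mathbb R^\nu$,

$$
\sum_{e=(i,j)}\Big(\frac{\pi_j}{\pi_i}x_i^2+\frac{\pi_i}{\pi_j}x_j^2\Big)|Y_e|
=\sum_{i=1}^\nu x_i^2\,\frac{(\widehat{|Y|}\pi)_i}{\pi_i}\le\Lambda\|x\|^2. \tag{4}
$$

Define $c_e:=\pi_j/\pi_i+\pi_i/\pi_j$ and the penalty $p(Y):=\sum_e\sqrt{c_e|Y_e|}$. By (4) with $x=\mathbf 1$ and the Cauchy–Schwarz inequality,

$$
p(Y)\le\sqrt{\Lambda\nu\operatorname{card}(Y)}\qquad\text{for }Y\in\mathcal P. \tag{5}
$$

Let $a>0$ be given by $a^2:=6\Lambda^2\nu\sqrt{D+\nu+3d}\,/d^{3/2}$. For $s\ge0$, let $\varphi(s)$ be the minimum of

$$
F_s(Y,u):=u+\frac{a^2}{\nu}\operatorname{trace}\big(uI-\widehat{Y-B}\big)^{-1}+s\,p(Y)
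$$

over $Y\in\mathcal P$ and $u>\|Y-B\|_{\ell_\infty}$. On a sublevel set, $u$ is bounded above and $u-\|Y-B\|_{\ell_\infty}$ is bounded away from zero. The minimum is therefore attained.

**Minimizers are sparse.** We claim that for $s>0$, every minimizer $(Y,u)$ satisfies

$$
\operatorname{card}(Y)\le D+\nu+\Lambda\Big(\frac{8\sqrt\nu}{as}\Big)^{2/3}. \tag{6}
$$

Let $R:=(uI-\widehat{Y-B})^{-1}\succ0$, with columns $R_i$, and put $x_i:=a\|R_i\|/\sqrt\nu$. Stationarity in $u$ reads $a^2\operatorname{trace}(R^2)=\nu$, that is, $\|x\|=1$.

The second derivative of the trace term in a direction $\Delta\in\mathbb R^{n\times m}$ is the positive semidefinite form

$$
Q(\Delta)=\frac{2a^2}{\nu}\operatorname{trace}(R\widehat\Delta R\widehat\Delta R)=\frac{2a^2}{\nu}\big\|R^{1/2}\widehat\Delta R\big\|_{\ell_2}^2.
$$

Let $Q_e$ be its value at the matrix with a single one in position $e=(i,j)$. The triangle inequality and $R_{ii}\le\|R_i\|$ give

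$$
Q_e\le\frac{4a^2}{\nu}\big(R_{ii}\|R_j\|^2+R_{jj}\|R_i\|^2\big)\le\frac{4\sqrt\nu}{a}\,x_ix_j(x_i+x_j).
$$

Put $\alpha_e:=\frac{\pi_j}{\pi_i}x_i^2+\frac{\pi_i}{\pi_j}x_j^2$. Then $2x_ix_j\le\alpha_e$ and $x_i+x_j\le\sqrt{c_e\alpha_e}$, so

$$
Q_e\le\frac{2\sqrt\nu}{a}\sqrt{c_e}\,\alpha_e^{3/2}.
$$

If $\Delta$ is supported on the support of $Y$, then the second derivative of $s\,p$ in direction $\Delta$ is $-\sum_eC_e\Delta_e^2$, where $C_e:=\frac s4\sqrt{c_e}\,|Y_e|^{-3/2}$. On the support of $Y$, we thus have

$$
q_e:=\frac{Q_e}{C_e}\le\frac{8\sqrt\nu}{as}\big(\alpha_e|Y_e|\big)^{3/2}. \tag{7}
$$

Let $S$ be the set of positions with $Y_e\ne0$ and $q_e<1$. Consider the directions $\Delta$ that are supported on $S$, are parallel to $\mathcal A$, and leave $\widehat{|Y+t\Delta|}\,\pi$ unchanged for small $|t|$. The signs of the entries do not change for small $|t|$, so these directions form a subspace of dimension at least $|S|-D-\nu$. Along them, $(Y+t\Delta,u)$ stays feasible for both signs of $t$. Minimality gives $Q(\Delta)\ge\sum_eC_e\Delta_e^2$ on this subspace.

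In the coordinates $\sqrt{C_e}\Delta_e$, $e\in S$, the form $Q$ therefore has at least $|S|-D-\nu$ eigenvalues that are at least one. Its other eigenvalues are nonnegative, and its trace is $\sum_{e\in S}q_e$. Hence $|S|\le D+\nu+\sum_{e\in S}q_e$. Adding the remaining positions of the support yields

$$
\operatorname{card}(Y)\le D+\nu+\sum_{e:\,Y_e\ne0}\min\{1,q_e\}\le D+\nu+\sum_{e:\,Y_e\ne0}q_e^{2/3}.
$$

Now (6) follows from (7) and (4).

**Minimizers are close to $B$.** Put $\mu:=8\sqrt\nu\,(\Lambda/d)^{3/2}/a$. Then the right-hand side of (6) equals $D+\nu+d(\mu/s)^{2/3}$.

As a minimum of affine functions with bounded slopes, $\varphi$ is concave and Lipschitz. If $(Y_s,u_s)$ minimizes $F_s$, then $\varphi(s')\le\varphi(s)+(s'-s)p(Y_s)$ for all $s'\ge0$. So $\varphi'(s)=p(Y_s)$ for almost every $s$. By (5), (6) and the Cauchy–Schwarz inequality,

$$
\varphi(\mu)-\varphi(0)\le\int_0^\mu\sqrt{\Lambda\nu\big(D+\nu+d(\mu/s)^{2/3}\big)}\,ds\le\mu\sqrt{\Lambda\nu(D+\nu+3d)}=\frac{4a}3.
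$$

Moreover, $\varphi(0)\le F_0(B,a)=2a$.

Let $(Y,u)$ minimize $F_\mu$. By (6), $\operatorname{card}(Y)\le D+\nu+d$. Since $\widehat{Y-B}$ has trace zero, Jensen's inequality gives $\operatorname{trace}(uI-\widehat{Y-B})^{-1}\ge\nu/u$. Therefore

$$
u+\frac{a^2}u\le\varphi(\mu)\le\frac{10a}3,
$$

which forces $u\le3a$. Hence $\|Y-B\|_{\ell_\infty}^2<9a^2$, as claimed. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Write $\rho$ for the common value of $\rho_g$ on $\mathcal O_\sigma$.

**Item I.** The bound $nm$ is trivial, so let $\rho<\infty$. Scale a minimizer in Definition 1 so that $\min_iy_i=1$, and put $B:=U\operatorname{diag}(y)V^{\mathsf T}$. Then

$$
\big\||B|\big\|_{\ell_\infty}^2\le\|B\|_{\ell_2}^2=\rho.
$$

Apply Proposition 1 with $\mathcal A=B+\mathcal W$, $D=r(\nu-r)$, $\Lambda^2=1.01\rho$ and $d=95\rho\nu$. Since $D+\nu\le2\rho\nu$, we obtain $Y=B+W$ with $W\in\mathcal W$ and

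$$
\|W\|_{\ell_\infty}^2\le\frac{54\cdot1.01\cdot\sqrt{287}}{95^{3/2}}<1.
$$

By Lemma 2,

$$
\tau_g(N)\le\operatorname{card}(Y)+r^2\le(r+1+95\rho)\nu\le97\rho\nu.
$$

For $g=\ell_2$, we have $\sigma_rY=N+\sigma_rW$ with $\|\sigma_rW\|_{\ell_\infty}<\sigma_r$. The unique rank-$r$ truncated SVD of $\sigma_rY$ is then $N$, which proves Corollary 1.

**Item III.** The orbit $\mathcal O_\sigma$ is a real-analytic manifold. The map $N\mapsto UV^{\mathsf T}$ sends it smoothly onto the rank-$r$ partial isometries, so

$$
\dim\mathcal O_\sigma\ge r\nu-r(r+1)-\frac{r(r-1)}2=r\nu-\frac{r(3r+1)}2.
$$

Fix $\mathcal I$ with $|\mathcal I|<\dim\mathcal O_\sigma$. The analytic map $N\mapsto(N_{ij})_{(i,j)\in\mathcal I}$ has locally constant rank outside a null set. By the constant rank theorem, its fibre through any $N$ outside this set has positive dimension. The fibre thus contains another matrix of $\mathcal O_\sigma$, which has the same norm as $N$ for every $g$. So $\mathcal I$ does not recover $N$. There are only finitely many sets $\mathcal I$, and the claim follows.

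**Item II.** It suffices to find $N$ with $\tau_g(N)\ge c'\,m\min\{n,\rho\}$ for an absolute constant $c'>0$. Kashin's theorem [20] gives an absolute constant $c_0\in(0,1]$ and a matrix $F\in\mathbb R^{2r\times r}$ with orthonormal columns such that $|Fx|_1\ge c_0\sqrt{2r}\,\|x\|$ for all $x$.

If $2r>n$ or $\rho<8r/c_0^4$, then $\min\{n,\rho\}\le8r/c_0^4$. In this case Item III suffices, because its bound is at least $r(m-1)/2\ge rm/4$. We may therefore assume that $2r\le n$ and $\rho\ge8r/c_0^4$.

Let $f_i^{\mathsf T}$ be the rows of $F$, and let $A\in\mathbb R^{r\times r}$ have columns $A_k$. Kashin's inequality, Minkowski's inequality and Kashin's inequality again give

$$
|FAF^{\mathsf T}|_1\ge c_0\sqrt{2r}\sum_i\|A^{\mathsf T}f_i\|\ge c_0\sqrt{2r}\Big(\sum_k|FA_k|_1^2\Big)^{1/2}\ge2rc_0^2\|A\|_{\ell_2}. \tag{8}
$$

Put $n_0:=\lfloor n/(2r)\rfloor\ge n/(4r)$ and $m_0:=\lfloor m/(2r)\rfloor\ge m/(4r)$. Let the columns of $E_1\in\mathbb R^{n\times2r}$ be the normalized indicator vectors of disjoint sets of size $n_0$. Define $E_2\in\mathbb R^{m\times2r}$ in the same way with $m_0$. Let $N$ be given by (3) with $U=E_1F$ and $V=E_2F$.

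Suppose that $\mathcal I$ recovers $N$, and take $Y=UAV^{\mathsf T}+W$ from Lemma 2. Then $E_1^{\mathsf T}YE_2=FAF^{\mathsf T}+E_1^{\mathsf T}WE_2$, where

$$
|E_1^{\mathsf T}WE_2|_1\le(2r)^{3/2}\|W\|_{\ell_\infty}\le2r\sqrt{2r/\rho}\,\|A\|_{\ell_2}\le rc_0^2\|A\|_{\ell_2}.
$$

Together with (8), this yields

$$
|Y|_1\ge\sqrt{n_0m_0}\,|E_1^{\mathsf T}YE_2|_1\ge\frac{c_0^2}4\sqrt{nm}\,\|A\|_{\ell_2}.
$$

On the other hand, $\|Y\|_{\ell_2}^2\le(1+n/\rho)\|A\|_{\ell_2}^2$. By the Cauchy–Schwarz inequality,

$$
|\mathcal I|\ge\frac{|Y|_1^2}{\|Y\|_{\ell_2}^2}\ge\frac{c_0^4}{16}\cdot\frac{nm}{1+n/\rho}\ge\frac{c_0^4}{32}\,m\min\{n,\rho\}.\qquad∎
$$

### A.4 Proof of Theorem 2

The lower bound follows from Item III of Theorem 1, since $r(3r+1)/2\le2r^2\le r\nu/L$. For the upper bound, scale $y$ so that $\min_iy_i=1$, and put $G:=U\operatorname{diag}(y)V^{\mathsf T}$. All implied constants depend only on $\kappa$.

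**Gaussian representation.** Let $U$ and $V$ be the polar factors of independent standard Gaussian matrices $\Gamma_1\in\mathbb R^{n\times r}$ and $\Gamma_2\in\mathbb R^{m\times r}$. By [21, Theorem II.13], with probability at least $1-4e^{-r/2}$, all singular values of $\Gamma_1/\sqrt n$ and $\Gamma_2/\sqrt m$ are within $2L^{-1/2}$ of one.

Let $p_i$ be the rows of $\Gamma_1\operatorname{diag}(y)$ and $q_j$ the rows of $\Gamma_2$. For a function $h:\mathbb R\to\mathbb R$, define the matrix

$$
Z[h]_{ij}:=\frac{\|p_i\|}{\sqrt{nm}}\;h\Big(\frac{\langle p_i,q_j\rangle}{\|p_i\|}\Big).
$$

For the identity function, $Z[\mathrm{id}]=\Gamma_1\operatorname{diag}(y)\Gamma_2^{\mathsf T}/\sqrt{nm}$. On the event above, we therefore have

$$
\|Z[\mathrm{id}]-G\|_{\ell_\infty}=O(L^{-1/2}),\qquad\|Z[1]\|_{\ell_\infty}^2=\frac1n\sum_i\|p_i\|^2=O(r). \tag{9}
$$

**A moment bound.** Let $\xi$ be a standard Gaussian variable. We claim that if $\mathbb Eh(\xi)=\mathbb E\,\xi h(\xi)=0$, then

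$$
\mathbb E\|Z[h]\|_{\ell_4}^4\le9\kappa^8\,\frac rL\;\mathbb Eh(\xi)^4. \tag{10}
$$

The Hermite expansion of $h$ starts in degree at least two. So $|\mathbb Eh(\xi)h(\xi')|\le\gamma^2\,\mathbb Eh(\xi)^2$ for jointly Gaussian standard variables $\xi,\xi'$ with correlation $\gamma$.

Let $\gamma_{ik}$ be the cosine of the angle between $p_i$ and $p_k$. Given $\Gamma_1$, each entry of $Z[h]Z[h]^{\mathsf T}$ is a sum of $m$ independent terms. Adding its squared mean and its variance gives

$$
\mathbb E\big[(Z[h]Z[h]^{\mathsf T})_{ik}^2\,\big|\,\Gamma_1\big]\le\frac{\|p_i\|^2\|p_k\|^2}{n^2}\Big(\gamma_{ik}^4+\frac1m\Big)\mathbb Eh(\xi)^4.
$$

For all $i,k$, we have $\mathbb E\|p_i\|^2\|p_k\|^2\le3\kappa^4r^2$. For $i\ne k$, write the corresponding rows of $\Gamma_1$ as $t\theta$ and $t'\theta'$, where the radii $t,t'$ and the uniform unit vectors $\theta,\theta'$ are independent. Since $\|p_i\|\ge t$ and $\|p_k\|\ge t'$,

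$$
\mathbb E\|p_i\|^2\|p_k\|^2\gamma_{ik}^4\le\mathbb E[t^2t'^2]\;\mathbb E\langle\theta,\operatorname{diag}(y)^2\theta'\rangle^4\le r^2\cdot\frac{3\kappa^8}{r(r+2)}\le3\kappa^8.
$$

Summing over $i$ and $k$ bounds the left-hand side of (10) by $3\kappa^8(1+r^2/n+r^2/m)\,\mathbb Eh(\xi)^4$. Each term in the parentheses is at most $r/L$, which proves (10).

**Concentrating the certificate.** Put $\lambda:=\frac12\sqrt{\log L}$ and

$$
f(x):=\sqrt{\pi/2}\;L^{1/8}\operatorname{sign}(x)\,\mathbf 1_{\{|x|\ge\lambda\}}.
$$

Then $\mathbb E\,\xi f(\xi)=1$, and hence $\beta:=\mathbb E|f(\xi)|\le1/\lambda$. The functions $h_1:=f-\mathrm{id}$ and $h_2:=|f|-\beta$ satisfy the hypothesis of (10), and their fourth moments are $O(L^{1/2})$. By Markov's inequality, with probability $1-O(L^{-1/4})$,

$$
\|Z[h_1]\|_{\ell_4},\ \|Z[h_2]\|_{\ell_4}\le r^{1/4}L^{-1/16}. \tag{11}
$$

From now on, assume (9) and (11). Let $K:=Z[f]$. Since $|K|=\beta Z[1]+Z[h_2]$,

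$$
\big\||K|\big\|_{\ell_\infty}=O\big(\sqrt{r/\log L}\big). \tag{12}
$$

Next, let $E:=K-G=Z[h_1]+(Z[\mathrm{id}]-G)$, and let $E_r$ be a rank-$r$ truncated SVD of $E$. The Euclidean norm of the $r$ largest singular values is a matrix norm. Hölder's inequality, (9) and (11) thus give

$$
\|E_r\|_{\ell_2}\le r^{1/4}\|Z[h_1]\|_{\ell_4}+\sqrt r\,\|Z[\mathrm{id}]-G\|_{\ell_\infty}=O(\sqrt r\,L^{-1/16}).
$$

In particular, $\|E-E_r\|_{\ell_\infty}\le\|E_r\|_{\ell_2}/\sqrt r=O(L^{-1/16})$. Define

$$
W_0:=(I-UU^{\mathsf T})(E-E_r)(I-VV^{\mathsf T})\in\mathcal W,\qquad B:=G+W_0.
$$

Then $\|W_0\|_{\ell_\infty}=O(L^{-1/16})$ and $K-B=E_r+(E-E_r-W_0)$. The matrix in parentheses has rank at most $2r$ and spectral norm $O(L^{-1/16})$. Hence $\|K-B\|_{\ell_2}=O(\sqrt r\,L^{-1/16})$, and by (12),

$$
\big\||B|\big\|_{\ell_\infty}\le\big\||K|\big\|_{\ell_\infty}+\|K-B\|_{\ell_2}=O\big(\sqrt{r/\log L}\big).
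$$

**Sparsification.** Apply Proposition 1 to $B$ with $\mathcal A=G+\mathcal W$, $\Lambda^2=O(r/\log L)$ and $d=\delta r\nu$, where $\delta:=C(\log L)^{-2/3}$. For large $L$, we have $\delta\le1$ and so $D+\nu+3d\le5r\nu$. The resulting matrix $Y$ satisfies

$$
\|Y-B\|_{\ell_\infty}^2\le\frac{54\sqrt5\,\Lambda^2}{r\,\delta^{3/2}}=O(C^{-3/2}).
$$

Choose $C$, depending only on $\kappa$, so that this is at most $1/4$. Then $Y-G\in\mathcal W$ has spectral norm at most $1/2+o(1)<1$. Lemma 2 gives

$$
\tau_g(N)\le r(\nu-r)+\nu+\delta r\nu+r^2\le r\nu\,(1+1/L+\delta).\qquad∎
$$

### A.5 Proof of Proposition 2

Let $h_0=(1,1,1,1),h_1,h_2,h_3$ be the rows of a Hadamard matrix of order four. Let $z_1,\dots,z_s$ be the rows of a Hadamard matrix of order $s$. The $r$ vectors $z_k\otimes h_l$, with $1\le k\le s$ and $1\le l\le3$, are orthogonal and span $\mathbb R^s\otimes h_0^\perp$. Normalize them, pad them with zeros, and use them as the columns of $V_0\in\mathbb R^{n\times r}$.

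Let the columns of $U$ be the normalized indicator vectors of $r$ disjoint sets of size $n/r$. The first $4s$ columns of $UV_0^{\mathsf T}$ form $s$ blocks of width four. In each block, every row has the form $\pm\gamma h_l$ with $l\ge1$ and $\gamma^2=3/(4n)$.

Choose matrices $V_t\to V_0$, $t\to\infty$, with orthonormal columns and no zero entries. Put $N_t:=UV_t^{\mathsf T}$. By Lemma 2, there are matrices $Y_t$ with

$$
\operatorname{card}(Y_t)\le\tau_{\ell_1}(N_t),\qquad\|Y_t\|_{\ell_\infty}\le1,\qquad Y_tV_t=U,\qquad Y_t^{\mathsf T}U=V_t.
$$

The last identity forces every column of $Y_t$ to have a nonzero entry in each of the $r$ sets. So the last $n-4s$ columns contain at least $r(n-4s)$ nonzero entries.

Pass to a subsequence with $Y_t\to Y$. Then $\|Y\|_{\ell_\infty}\le1$ and $(Y-UV_0^{\mathsf T})V_0=0$. In any fixed block, the $i$-th row of $Y$ therefore equals $\gamma(\pm h_l+w_ih_0)$ for some $w_i\in\mathbb R$. Applying $Y$ to the vector $h_0$ placed in this block gives $16\gamma^2\sum_iw_i^2\le4$, that is, $\sum_iw_i^2\le n/3$.

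A row of the block has two zeros if $|w_i|=1$ and none otherwise. Each block thus has at least $4n-2n/3=10n/3$ nonzero entries. These entries are also nonzero in $Y_t$ for large $t$, and so

$$
\tau_{\ell_1}(N_t)\ge\frac{10}3sn+r(n-4s)=\frac{19}9rn-\frac43r^2.\qquad∎
$$

### A.6 Proof of Proposition 3

We have $(HH^{\mathsf T})_{ij}=n+1-\max\{i,j\}$. The inverse of this matrix is the tridiagonal matrix $J$ with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. The eigenvalues of $J$ are $2-2\cos\frac{(2k-1)\pi}{2n+1}$, $1\le k\le n$. They are strictly increasing in $k$, and the eigenvectors are

$$
(u_k)_i\propto\cos\big((2k-1)x_i\big),\qquad x_i:=\frac{(2i-1)\pi}{2(2n+1)}\in\Big(0,\frac\pi2\Big).
$$

Put $U:=(u_1,\dots,u_r)$. We use two consequences.

(a) Since the eigenvalues are distinct, $N$ is the unique minimizer of $\langle J,X\rangle$ among orthogonal projectors $X$ of rank $r$.

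(b) Any $r$ rows of $U$ are linearly independent. Indeed, $\cos((2k-1)x)/\cos x$ is a polynomial of degree exactly $k-1$ in $\cos^2x$, so this reduces to a Vandermonde determinant.

**Positivity.** By (b), $N_{ii}>0$. For $i<n$, let $S$ be the diagonal matrix whose first $i$ diagonal entries are $1$ and whose others are $-1$. Then

$$
\langle J,SNS\rangle-\langle J,N\rangle=4N_{i,i+1}.
$$

By (a), this is positive unless $SNS=N$. In that case $N$ would be block diagonal. By (b), its rank would then be $\min\{i,r\}+\min\{n-i,r\}>r$, a contradiction.

**Recovery.** Suppose that $M$ agrees with $N$ on the two diagonals and $\|M\|_{\ell_\infty,r*}\le1$. By Lemma 1, $M$ is a convex combination, with positive weights, of matrices $X_k$ of rank at most $r$ and spectral norm at most one. We have

$$
\operatorname{trace}(X_k)\le\|X_k\|_{\ell_1}\le r=\operatorname{trace}(M).
$$

So equality holds throughout, and every $X_k$ is an orthogonal projector of rank $r$. In particular, $M$ is symmetric and agrees with $N$ on the whole support of $J$. Hence $\langle J,M\rangle=\langle J,N\rangle$, and (a) gives $X_k=N$ for all $k$.

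**The nuclear norm.** Let $|\mathcal I|<rn/2$. Call $j\ne i$ a neighbour of $i$ if $(i,j)$ or $(j,i)$ belongs to $\mathcal I$. Some index $i$ has at most $r-1$ neighbours. By (b), the $i$-th row of $U$ does not lie in the span of the rows of its neighbours. Reflect it across that span, and call the resulting matrix $U'$.

The matrix $M:=U'U'^{\mathsf T}$ agrees with $N$ on $\mathcal I$ and on the diagonal. It is positive semidefinite, so $\|M\|_{\ell_1}=r=\|N\|_{\ell_1}$. The other $n-1$ rows of $U$ span $\mathbb R^r$, so $M\ne N$. Thus $\mathcal I$ does not recover $N$ for $g=\ell_1$. ∎
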